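# A square-root Helly theorem for smooth monotone split vector equilibrium problems on strictly convex sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Split generalized vector equilibrium problem; Strong solution; Scalarization; Helly number; Monotone operator

**Abstract.** A split generalized vector equilibrium problem asks for a common solution of all its linear scalarizations. We determine how many scalarizations must be tested together to decide whether a solution exists in a compact convex set of dimension $d$. Helly's theorem gives the bound $d+1$. For smooth monotone data, convex in the second variable, on strictly convex constraint sets, we prove that the exact number is $\min\{m,\lfloor(\sqrt{8d+17}-1)/2\rfloor\}$, where $m\ge2$ is the dimension of the ordered space. This holds for every closed, convex, pointed ordering cone with nonempty interior. Under the same assumptions we find the exact number for a single problem in $\mathbb R^d$. With at least three criteria, pairs of scalarizations suffice for that problem precisely when $d\le5$. Examples show that the split problem can require $d+1$ scalarizations if either smoothness or strict convexity is dropped.

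**2020 Mathematics Subject Classification:** 47H05; 49J40; 52A35; 90C29; 90C33

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is bounded and linear. Further, $Y$ is a real Hausdorff topological vector space of dimension $m\in\{2,3,\dots,\infty\}$, ordered by a closed, convex, pointed cone $P$ with $\operatorname{int}P\ne\emptyset$.

The equilibrium problem of Blum and Oettli [1] seeks $x\in C$ with $F(x,y)\ge0$ for all $y\in C$, where $F$ is a real bifunction. Kazmi and Rizvi [2] studied two such problems coupled by $A$. In 2015, Kazmi, Rizvi and Farid [3] passed to $Y$-valued bifunctions

$$G_j(x,y)=F_j(x,y)+\phi_j(y)-\phi_j(x),\qquad j=1,2,$$

defined on $C\times C$ and $Q\times Q$, respectively. Their *split generalized vector equilibrium problem* (in short, SGVEP) seeks $x^*\in C$ with

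$$G_1(x^*,x)\in P,\quad\forall x\in C,\tag{1.1}$$

$$Ax^*\in Q\quad\text{and}\quad G_2(Ax^*,y)\in P,\quad\forall y\in Q.\tag{1.2}$$

Its solution set is denoted by $\Gamma$. If $Q=H_2$ and $G_2=0$, only (1.1) remains. We call this the *unsplit problem*.

The viscosity Cesàro mean method of [3] is designed to approximate a point of

$$\Theta=D\cap\Gamma,$$

where $D$ is the common fixed point set of some nonexpansive self-mappings of a compact set $C$. Here we allow $D$ to be any nonempty compact convex subset of $C$.

That $\Theta\ne\emptyset$ is a hypothesis in [3], and it is a substantial one. Call the elements of the dual cone $P^*$ *weights*. For a weight $\ell$, let $S_j(\ell)$ be the solution set of the scalar equilibrium problem for $\ell\circ G_j$. By the separation theorem,

$$\Theta=\bigcap_{\ell\in P^*}\Theta(\ell),\qquad\text{where}\quad\Theta(\ell)=D\cap S_1(\ell)\cap A^{-1}(S_2(\ell)).\tag{1.3}$$

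So one point must solve a continuum of scalar split problems. We call the problem *$k$-solvable* if $\Theta(\ell_1)\cap\dots\cap\Theta(\ell_k)\ne\emptyset$ for all weights $\ell_1,\dots,\ell_k$, and we ask:

*What is the least $k$ for which $k$-solvability implies $\Theta\ne\emptyset$?*

Sufficient conditions for the solvability of strong vector problems such as (1.1) have been derived from separation arguments [4], from proper cone-quasiconvexity (see [5]) and from slopes of merit functions [6]. As far as we know, the question above has not been considered. The bound available from existing theory is linear in the dimension. For monotone, separately continuous bifunctions that vanish on the diagonal and are convex in the second variable, the sets $\Theta(\ell)$ are closed and convex [1,7]. If $\dim D\le d$, Helly's theorem [8] then shows that $k=d+1$ suffices.

In this paper we show that about $\sqrt{2d}$ weights suffice when the data are also smooth and $C,Q$ are strictly convex (Assumption 2.1). Balls, ellipsoids and whole spaces are admissible, and $D$ need not be strictly convex. For $d\ge1$ put

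$$\kappa(d)=\left\lfloor\frac{\sqrt{8d+17}-1}{2}\right\rfloor,\qquad\kappa_0(d)=\max\left\{2,\left\lfloor\frac{\sqrt{8d+33}-3}{2}\right\rfloor\right\}.$$

Under Assumption 2.1, the exact answer is $\min\{m,\kappa(d)\}$ for the SGVEP with $\dim D\le d$. For the unsplit problem with $\dim H_1=d$ it is $\min\{m,\kappa_0(d)\}$. Neither number depends on the shape of $P$.

| $d$ | 1–3 | 4–5 | 6–7 | 8–10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\kappa(d)$ | 2 | 3 | 3 | 4 | 13 | 44 |
| $\kappa_0(d)$ | 2 | 2 | 3 | 3 | 12 | 43 |

The closest earlier results that we know concern linear data. Li and Pan [9] proved that every $n$-dimensional space of operators on a complex Hilbert space is $\lfloor\sqrt{2n}\rfloor$-reflexive. Barvinok [10] and Pataki [11] obtained square-root rank bounds for semidefinite programs by counting symmetric matrices. Lemma 2.3 below is a real, convex relative of these results and uses the same count. The further steps here are the reduction of the nonlinear problem to that lemma, and the topological and orthogonality arguments that give the exact numbers.

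## 2. Preliminaries

This section fixes the hypotheses and proves four lemmas. A *hyperplane* always means a linear subspace of codimension one.

**Definition 2.1.** A closed convex subset $\Omega$ of a Hilbert space $H$ is *strictly convex* if it has nonempty interior and the open segment between any two distinct points of $\Omega$ lies in $\operatorname{int}\Omega$. The case $\Omega=H$ is included.

**Assumption 2.1.** Each of the triples $(G,\Omega,H)=(G_1,C,H_1)$ and $(G_2,Q,H_2)$ has the following properties.

(i) For all $x,y\in\Omega$, we have $G(x,x)=0$ and $G(x,y)+G(y,x)\in-P$. Moreover, $G(x,\cdot)$ is $P$-convex, that is, $\ell\circ G(x,\cdot)$ is convex for every weight $\ell$.

(ii) $\Omega$ is strictly convex.

(iii) For every weight $\ell$ there is a continuous mapping $M_\ell:\Omega\to H$ such that

$$\lim_{t\downarrow0}\frac{\ell\big(G(x,x+t(y-x))\big)}{t}=\langle M_\ell x,y-x\rangle,\quad\forall x,y\in\Omega.$$

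Condition (i) is contained in [3, Assumption 2.1]. Condition (iii) is what we mean by smoothness. For normed $Y$, it holds if $F_j$ and $\phi_j$ are continuously differentiable, and also for vector variational inequalities with a norm-continuous operator.

Since $\Omega$ has interior points, $M_\ell$ is unique. It is therefore additive and positively homogeneous in $\ell$. We write $M^1_\ell$ and $M^2_\ell$ for the mappings belonging to $G_1$ and $G_2$.

The first two lemmas use standard arguments that go back to Minty [12].

**Lemma 2.1.** *Let $(G,\Omega,H)$ satisfy* (i)–(iii), *and let $S(\ell)$ be the solution set for $\ell\circ G$. Then $M_\ell$ is monotone and*

$$S(\ell)=\{x\in\Omega:\langle M_\ell x,y-x\rangle\ge0,\ \forall y\in\Omega\}.\tag{2.1}$$

*In particular, $S(\ell)$ is closed. Moreover, either $S(\ell)$ is the zero set of $M_\ell$, or $S(\ell)=\{x\}$ with $M_\ell x\ne0$.*

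**Proof.** Convexity gives $\ell(G(x,y))\ge\langle M_\ell x,y-x\rangle$. Together with (i), this yields monotonicity and the inclusion $\supseteq$ in (2.1). The other inclusion follows from (iii).

All zeros of $M_\ell$ lie in $S(\ell)$. Suppose that $x,x'\in S(\ell)$ are distinct and $M_\ell x\ne0$. Then

$$0\le\langle M_\ell x,x'-x\rangle\le\langle M_\ell x',x'-x\rangle\le0.$$

So the nonzero functional $\langle M_\ell x,\cdot\rangle$ attains its minimum over $\Omega$ at the interior point $(x+x')/2$, which is impossible. □

**Lemma 2.2.** *Let $\Omega$ be strictly convex and let $M:\Omega\to H$ be continuous and monotone. If $\langle Mx_0-Mx_1,x_0-x_1\rangle=0$, then $M$ is affine on the segment $[x_0,x_1]$.*

**Proof.** We may assume $x_0\ne x_1$. For $0<t<1$ put $x_t=(1-t)x_0+tx_1$ and $v_t=(1-t)Mx_0+tMx_1$. For every $y\in\Omega$,

$$\begin{aligned}\langle My-v_t,y-x_t\rangle={}&(1-t)\langle My-Mx_0,y-x_0\rangle+t\langle My-Mx_1,y-x_1\rangle\\&-t(1-t)\langle Mx_0-Mx_1,x_0-x_1\rangle\ \ge0.\end{aligned}$$

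Since $x_t$ is interior, we can take $y=x_t+\varepsilon h$ for any $h\in H$ and small $\varepsilon>0$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $Mx_t=v_t$. □

**Lemma 2.3.** *Let $W$ be a Euclidean space of dimension $\rho\ge1$, let $Z$ be a real Hilbert space, and let $K$ be a finite-dimensional compact convex set. Let $X:K\to\mathcal L(W,Z)$ be affine and nowhere zero. Suppose that every hyperplane of $W$ is annihilated by $X(x)$ for some $x\in K$. Then*

$$\dim K\ge\frac{\rho(\rho+1)}2-1,$$

*and $X(x)$ is injective for some $x\in K$.*

**Proof.** Separate $0$ from the compact convex set $X(K)$ in the Hilbert–Schmidt inner product. We obtain $B\in\mathcal L(W,Z)$ such that $T(x)=B^*X(x)$ has positive trace for all $x\in K$. Let $\mathcal T$ be the linear span of $T(K)$. Then $\dim\mathcal T\le\dim K+1$.

We claim that $T\mapsto T+T^*$ maps $\mathcal T$ onto the symmetric operators on $W$. Otherwise there is a symmetric $J\ne0$ with $\operatorname{tr}(JT)=0$ for all $T\in\mathcal T$. Choose a unit vector $a$ with $Ja=\sigma a$ and $\sigma\ne0$. Choose $x\in K$ such that $X(x)$ vanishes on $a^\perp$. Computing traces in an orthonormal basis containing $a$, we get

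$$\operatorname{tr}(JT(x))=\langle JT(x)a,a\rangle=\sigma\langle T(x)a,a\rangle=\sigma\operatorname{tr}T(x)\ne0.$$

This contradiction proves the claim, and with it the dimension bound.

By the claim, some $T\in\mathcal T$ satisfies $T+T^*=I$. Such a $T$ is invertible, so the determinant is a nonzero homogeneous polynomial on $\mathcal T$. The convex cone generated by $T(K)$ has nonempty interior in $\mathcal T$. Hence $\det T(x)\ne0$ for some $x\in K$, and then $X(x)$ is injective. □

The next lemma uses the Borsuk–Ulam theorem [13]: every continuous map from an $n$-sphere into $\mathbb R^n$ takes the same value at some pair of antipodal points. The last paragraph of the proof is the usual extension of that theorem to convex-valued maps.

**Lemma 2.4.** *Let $\Lambda\subseteq\mathbb R^\rho$ and $O\subseteq\mathbb R^n$ be nonempty open sets. Let $K(\lambda)\subseteq\mathbb R^n$, $\lambda\in\Lambda$, be convex sets of dimension at least $s\ge1$, whose graph is closed in $\Lambda\times\mathbb R^n$. If the sets $K(\lambda)\cap O$ are nonempty and pairwise disjoint, then $n\ge\rho+s$.*

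**Proof.** For each $\lambda$ there is a closed ball $B\subset O$, with rational centre and radius, whose interior meets $K(\lambda)$. Then $\dim(K(\lambda)\cap B)\ge s$. Hence there are a coordinate projection $\pi:\mathbb R^n\to\mathbb R^s$ and a nonempty open cube $I$ with rational vertices such that

$$I\subseteq\pi(K(\lambda)\cap B).\tag{2.2}$$

There are countably many triples $(B,\pi,I)$. For each of them, the set of $\lambda$ satisfying (2.2) is closed in $\Lambda$, because $B$ is compact and the graph is closed. By Baire's theorem, one triple satisfies (2.2) for all $\lambda$ in a nonempty open set $\Lambda'$. On the open set $U=\Lambda'\times I\subseteq\mathbb R^{\rho+s}$ define

$$\Phi(\lambda,t)=K(\lambda)\cap B\cap\pi^{-1}(t).$$

The values of $\Phi$ are nonempty, compact, convex and pairwise disjoint. They lie in $B$ and the graph is closed, so $\Phi$ is upper semicontinuous.

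Suppose that $n<\rho+s$. Then $U$ contains a Euclidean $n$-sphere $\Sigma$, with antipodal map $p\mapsto\bar p$. For $p\in\Sigma$, the compact convex set $\Psi(p)=\Phi(p)-\Phi(\bar p)$ omits $0$. So some vector has positive inner product with every element of $\Psi(p)$. By upper semicontinuity, the same vector works in a neighbourhood of $p$. A partition of unity now gives a continuous $w:\Sigma\to\mathbb R^n$ such that $\langle w(p),\cdot\rangle$ is positive on $\Psi(p)$ for every $p$. Since $\Psi(\bar p)=-\Psi(p)$, we have $w(p)\ne w(\bar p)$ for all $p$. This contradicts the Borsuk–Ulam theorem. □

**Notation.** Let $\Delta=\{\lambda\in\mathbb R^r:\lambda_i>0,\ \sum_i\lambda_i=1\}$. We regard $\Delta$ as an open subset of its affine hull, which has dimension $r-1$.

## 3. Main result

We first describe a smallest family of weights with no common solution. If $\Theta=\emptyset$, a finite such family exists by (1.3), because the sets $\Theta(\ell)$ are compact.

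**Lemma 3.1.** *Let Assumption* 2.1 *hold. Suppose that the problem is $2$-solvable and $\Theta=\emptyset$. Let $r\ge3$ be the least integer for which it is not $r$-solvable. Then $r\le m$. Moreover, there are a compact convex set $D_0\subseteq D$ and a continuous mapping $N:D_0\to\mathcal L(\mathbb R^r,H_1\times H_2)$ with the following properties.*

(a) *$N(x)\ne0$ for all $x\in D_0$.*

(b) *For every hyperplane $E\subset\mathbb R^r$ that meets $\Delta$, the set $K(E)=\{x\in D_0:N(x)E=\{0\}\}$ is nonempty.*

(c) *For every $\lambda\in\Delta$, the set $K(\lambda)=\{x\in D_0:N(x)\lambda=0\}$ is convex, and $N$ is affine on it.*

(d) *For the unsplit problem, each $N(x)$ maps into $H_1$, and*

$$\langle(N(x)-N(x'))\mu,x-x'\rangle=0,\quad\forall\lambda\in\Delta,\ x,x'\in K(\lambda),\ \mu\in\mathbb R^r.$$

**Proof.** If some $S_1(\ell)$ were a singleton, $2$-solvability would put its point in every $\Theta(\ell')$, and hence in $\Theta$. By Lemma 2.1, therefore, each $S_1(\ell)$ is the zero set of $M^1_\ell$.

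We construct $D_0$ and continuous mappings $N_\ell:D_0\to H_1\times H_2$, additive and positively homogeneous in $\ell$, such that

$$\text{every zero of }N_\ell\text{ lies in }\Theta(\ell),\text{ and any }r-1\text{ of the }N_\ell\text{ have a common zero}.\tag{3.1}$$

*Case 1: each $S_2(\ell)$ is the zero set of $M^2_\ell$.* Take $D_0=D\cap A^{-1}(Q)$ and $N_\ell x=(M^1_\ell x,M^2_\ell Ax)$. The zero set of $N_\ell$ is $\Theta(\ell)$, so (3.1) holds.

*Case 2: $S_2(\ell_*)=\{w\}$ and $M^2_{\ell_*}w\ne0$ for some weight $\ell_*$.* By $2$-solvability, $w\in S_2(\ell)$ for every weight $\ell$. Take $D_0=D\cap A^{-1}(w)$ and $N_\ell x=(M^1_\ell x,0)$. The first part of (3.1) is then clear.

For the second part, fix $q\in\operatorname{int}Q$. By (2.1),

$$\langle M^2_{\ell_*}w,q-w\rangle>0\quad\text{and}\quad\langle M^2_\ell w,q-w\rangle\ge0.$$

Thus $M^2_{\ell+\varepsilon\ell_*}w\ne0$ for $\varepsilon>0$, and Lemma 2.1 gives $S_2(\ell+\varepsilon\ell_*)=\{w\}$. Now let $\ell'_1,\dots,\ell'_{r-1}$ be weights. The sets $\Theta(\ell'_j+\varepsilon\ell_*)$ have a common point $x_\varepsilon$. It lies in $D_0$ and satisfies

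$$M^1_{\ell'_j}x_\varepsilon+\varepsilon M^1_{\ell_*}x_\varepsilon=0,\qquad j=1,\dots,r-1.$$

Any cluster point of $x_\varepsilon$ as $\varepsilon\downarrow0$ is the required common zero.

In either case, choose weights $\ell_1,\dots,\ell_r$ with $\bigcap_i\Theta(\ell_i)=\emptyset$, and put

$$N(x)\mu=\sum_{i=1}^r\mu_iN_{\ell_i}x.$$

Property (a) follows from (3.1). So does (b), since a hyperplane that meets $\Delta$ is spanned by $r-1$ vectors of $\Delta$.

Let $x,x'\in K(\lambda)$. Then

$$\sum_{i=1}^r\lambda_i\langle M^1_{\ell_i}x-M^1_{\ell_i}x',x-x'\rangle=0.$$

All terms are nonnegative, so all vanish. This proves (d). By Lemma 2.2, each $M^1_{\ell_i}$ is affine on $[x,x']$. In Case 1, the same argument applies to $M^2_{\ell_i}$ on $[Ax,Ax']$. Hence $N$ is affine on $[x,x']$, which proves (c).

Finally, suppose that $\sum_i\mu_i\ell_i=0$ with $\mu\ne0$. Separating the positive and negative coefficients shows that $N(x)\mu=0$ for all $x$. Choose a hyperplane $E$ that meets $\Delta$ and omits $\mu$. Then $N(x)=0$ for $x\in K(E)$, contrary to (a) and (b). So the $\ell_i$ are linearly independent, and $r\le m$. □

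We can now prove the main theorem.

**Theorem 3.1.** *Let Assumption* 2.1 *hold, and let $D\subseteq C$ be nonempty, compact and convex with $\dim D\le d$, where $d\ge1$. Then $\Theta\ne\emptyset$ if and only if the SGVEP is $\min\{m,\kappa(d)\}$-solvable.*

**Proof.** Necessity follows from (1.3). For sufficiency, suppose that $\Theta=\emptyset$. Since $\min\{m,\kappa(d)\}\ge2$, Lemma 3.1 applies. It gives $\min\{m,\kappa(d)\}<r\le m$, so $r>\kappa(d)$. Put

$$\rho=r-1\ge2,\qquad s=\frac{\rho(\rho+1)}2-1.$$

For $\lambda\in\Delta$, call a compact convex set $K\subseteq K(\lambda)$ *$\lambda$-full* if it meets $K(E)$ for every hyperplane $E\ni\lambda$. For such a set, consider the affine mapping $X(x)=N(x)|_{\lambda^\perp}$. It is nowhere zero, by (a) and because $N(x)\lambda=0$. Each hyperplane $E'$ of $\lambda^\perp$ is annihilated by $X(x)$ for $x\in K\cap K(E'+\mathbb R\lambda)$. By Lemma 2.3, every $\lambda$-full set $K$ therefore satisfies

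$$\dim K\ge s\quad\text{and}\quad\operatorname{rank}N(x)=\rho\ \text{ for some }x\in K.\tag{3.2}$$

By (b) and (c), the set $K(\lambda)$ itself is $\lambda$-full.

Since $N$ is continuous, the family $K(\lambda)$ has closed graph. For the same reason, there is an open subset $O$ of the affine hull of $D$ with

$$O\cap D_0=\{x\in D_0:\operatorname{rank}N(x)\ge\rho\}.$$

Each $K(\lambda)$ meets $O$, by (3.2). Distinct $\lambda,\lambda'\in\Delta$ are linearly independent, so $N$ has rank at most $\rho-1$ on $K(\lambda)\cap K(\lambda')$. Thus the sets $K(\lambda)\cap O$ are pairwise disjoint. Lemma 2.4 yields

$$d\ge\rho+s=\frac{r(r+1)}2-2.$$

This inequality says that $r\le\kappa(d)$, a contradiction. □

For the unsplit problem, the values $N(x)\mu$ lie in the same space as $x$. Property (d) then forces $\rho$ additional dimensions.

**Theorem 3.2.** *Let $\dim H_1=d\ge1$, let $(G_1,C,H_1)$ satisfy Assumption* 2.1, *and let $D\subseteq C$ be nonempty, compact and convex. Then* (1.1) *has a solution in $D$ if and only if the unsplit problem is $\min\{m,\kappa_0(d)\}$-solvable.*

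**Proof.** Again only sufficiency needs proof. Suppose that $\Theta=\emptyset$ and keep the notation of the preceding proof. Now $r>\kappa_0(d)$, and (3.2) still holds for every $\lambda$-full set.

We begin with an orthogonality relation. Let $E\ne E'$ be hyperplanes such that $E\cap E'$ meets $\Delta$. Then

$$\langle N(x)\mu,x'-x\rangle=0,\quad\forall x\in K(E),\ x'\in K(E'),\ \mu\in\mathbb R^r.\tag{3.3}$$

Indeed, this is trivial for $\mu\in E$, it follows from (d) for $\mu\in E'$, and $E+E'=\mathbb R^r$.

Fix $\lambda^0\in\Delta$, and let $V$ be the union of the sets $K(E)$ over all hyperplanes $E\ni\lambda^0$. On $V$ the mapping $N$ has rank one. The closed convex hull of $V$ is $\lambda^0$-full, so it contains a point at which $N$ has rank $\rho$. Since $N$ is affine on $K(\lambda^0)$, the ranges of the operators $N(x)$, $x\in V$, must span a space of dimension at least $\rho$.

We may therefore choose hyperplanes $E_i\ni\lambda^0$ and points $x_i\in K(E_i)$, $i=1,\dots,\rho$, such that $N(x_i)$ has range $\mathbb Rz_i$ and $z_1,\dots,z_\rho$ are linearly independent. The affine subspace

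$$L=\{x\in H_1:\langle z_i,x-x_i\rangle=0,\ i=1,\dots,\rho\}$$

has dimension $d-\rho$.

We claim that $K(\lambda)\cap L$ satisfies (3.2) for all $\lambda$ near $\lambda^0$. Suppose that this fails along a sequence $\lambda^n\to\lambda^0$.

Let $E=a^\perp$ be any hyperplane through $\lambda^0$ other than $E_1,\dots,E_\rho$. Since $r\ge3$, these are dense among the hyperplanes through $\lambda^0$. Put

$$a^n=a-\frac{\langle a,\lambda^n\rangle}{\|\lambda^n\|^2}\lambda^n,\qquad E^n=(a^n)^\perp.$$

Then $a^n\to a$ and $\lambda^n\in E^n$. Choose $\nu_i\in E_i$ with $\langle a,\nu_i\rangle\ne0$. For large $n$ we have $\langle a^n,\nu_i\rangle\ne0$, so $E^n\ne E_i$. Moreover,

$$\lambda^0-\frac{\langle a^n,\lambda^0\rangle}{\langle a^n,\nu_i\rangle}\,\nu_i\in E^n\cap E_i.$$

These vectors tend to $\lambda^0$, so $E^n\cap E_i$ meets $\Delta$ for large $n$. By (3.3),

$$\emptyset\ne K(E^n)\subseteq K(\lambda^n)\cap L\quad\text{for all large }n.\tag{3.4}$$

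By Blaschke's selection theorem, we may assume that the sets $K(\lambda^n)\cap L$ converge in the Hausdorff metric to a compact convex set $K_\infty\subseteq K(\lambda^0)$. By (3.4) and the continuity of $N$, the set $K_\infty$ meets $K(E)$ for every $E$ as above. By density and compactness, it meets $K(E)$ for every hyperplane $E\ni\lambda^0$. So $K_\infty$ is $\lambda^0$-full and satisfies (3.2).

Affine independence of $s+1$ points and the inequality $\operatorname{rank}N(x)\ge\rho$ both persist under small perturbations. Also, the rank of $N$ is at most $\rho$ on $K(\lambda^n)$. Hence $K(\lambda^n)\cap L$ satisfies (3.2) for large $n$. This contradiction proves the claim.

Now apply Lemma 2.4 inside $L$, to the sets $K(\lambda)\cap L$ with $\lambda$ near $\lambda^0$ and to the open set $O\cap L$. It gives $d-\rho\ge\rho+s$, that is,

$$d\ge\frac{r(r+3)}2-3.$$

Thus $r\le\kappa_0(d)$, a contradiction. □

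Theorem 3.2 has a consequence for means of mappings of the kind used in [3]. Recall that $T$ is a *pseudocontraction* if $I-T$ is monotone. By a *Cesàro mean* of a family $\mathcal F$ we mean a mapping $\frac1{n+1}\sum_{i=0}^nT_i$ with $T_i\in\mathcal F$, repetitions being allowed.

**Corollary 3.1.** *Let $\mathcal F$ be a nonempty family of continuous pseudocontractions of $\mathbb R^d$, and let $D\subset\mathbb R^d$ be nonempty, compact and convex. If every $\kappa_0(d)$ Cesàro means of $\mathcal F$ have a common fixed point in $D$, then so does $\mathcal F$.*

**Proof.** By compactness it is enough to treat a finite list $T_1,\dots,T_m$ with $m\ge2$. Take $C=\mathbb R^d$, $Y=\mathbb R^m$, $P=\mathbb R^m_+$ and

$$G_1(x,y)=\big(\langle x-T_ix,y-x\rangle\big)_{i=1}^m.$$

If $\sum_i\ell_i=1$, then $S_1(\ell)$ is the fixed point set of $\sum_i\ell_iT_i$. So any $\kappa_0(d)$ rational weights have a common solution in $D$. By continuity and compactness, the same holds for real weights. Theorem 3.2 applies. □

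The final theorem shows that the numbers are exact. It is proved in Section 4.

**Theorem 3.3.** *Let $d\ge1$.*

(a) *For every $(Y,P)$ as in Section* 1, *neither the number in Theorem* 3.1 *nor the number in Theorem* 3.2 *can be lowered. This remains true when $D=C$, the constraint sets are Euclidean balls, and the bifunctions are affine in each variable.*

(b) *Let $Y=\mathbb R^{d+1}$ and $P=\mathbb R^{d+1}_+$. If either* (ii) *or* (iii) *of Assumption* 2.1 *is dropped for the second problem, there is a $d$-solvable SGVEP with $H_1=\mathbb R^d$, $D=C$, continuous bifunctions and $\Gamma=\emptyset$.*

**Remark 3.1.** In the setting of Theorem 3.3(b), Helly's bound $d+1$ is therefore optimal. We do not determine the optimal number for the unsplit problem when (ii) or (iii) is dropped.

## 4. Numerical examples

Both examples use one construction. Let $H_1$ be Euclidean, and let $b:H_1\times\mathbb R^n\to Y$ be affine in its first argument and linear in its second. Put $H_2=H_1\times\mathbb R^n$, $Ax=(x,0)$, $G_1=0$ and

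$$F_2\big((x,u),(x',u')\big)=b(x,u')-b(x',u).\tag{4.1}$$

We take $D=C$ and, unless stated otherwise, $\phi_2=0$. The bifunction (4.1) is antisymmetric and affine in each variable, so it satisfies (i) and (iii). Moreover,

$$F_2(Ax,(x',u'))=b(x,u').\tag{4.2}$$

**Example 4.1.** Let $r$ be an integer with $2\le r\le m$, and put $\rho=r-1$. Choose linearly independent vectors $e,y_1,\dots,y_\rho\in Y$ with $e\in\operatorname{int}P$. For a weight $\ell$ write $\bar\ell=(\ell(y_1),\dots,\ell(y_\rho))$. Scale the $y_i$ so that $\|\bar\ell\|\le\ell(e)$ for all weights; for this it is enough that $e\pm\rho y_i\in P$.

Let $H_1$ consist of the pairs $x=(V,c)$, where $V$ is a symmetric $\rho\times\rho$ matrix of trace zero and $c\in\mathbb R^\rho$. We use the Frobenius norm for $V$. Put $\hat V=V+I/\rho$ and

$$b(x,u)=\langle c,u\rangle e+\sum_{i=1}^\rho(\hat Vu)_i\,y_i,\qquad u\in\mathbb R^\rho.$$

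Let $C$ and $Q$ be the closed balls about the origin of radii $2$ and $3$. Then

$$\dim H_1=\frac{r(r+1)}2-2,\qquad\dim H_2=\frac{r(r+3)}2-3.$$

Both the SGVEP and the unsplit problem for $F_2$ on $Q$ are $(r-1)$-solvable, and neither has a solution.

**Proof.** Normalize nonzero weights by $\ell(e)=1$. By (4.2),

$$\Theta(\ell)=\{(V,c)\in C:c+\hat V\bar\ell=0\}.$$

Given normalized weights $\ell_1,\dots,\ell_\rho$, choose a unit vector $a\in\mathbb R^\rho$ orthogonal to the $\rho-1$ vectors $\bar\ell_j-\bar\ell_1$, $j\ge2$. Set

$$\hat V=aa^{\mathsf T},\qquad c=-\langle a,\bar\ell_1\rangle a.$$

Then $c+\hat V\bar\ell_j=0$ for all $j$. Also $\|V\|^2=1-1/\rho$ and $\|c\|\le1$, so $x=(V,c)\in C$. The points $x$ and $Ax$ show that both problems are $\rho$-solvable.

Suppose that $(x,u)\in Q$ solves the vector problem for $F_2$. Each $S_2(\ell)$ contains an interior point of $Q$, and such a point is a zero of $M^2_\ell$. By Lemma 2.1, $S_2(\ell)$ is the zero set of $M^2_\ell$. The $\mathbb R^\rho$-component of $M^2_\ell(x,u)$ represents the functional $\ell\circ b(x,\cdot)$. So this functional vanishes for every weight $\ell$. Since $P$ is pointed, $b(x,\cdot)=0$. This forces $\hat V=0$, whereas $\operatorname{tr}\hat V=1$. Hence neither problem has a solution. □

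For a concrete instance, take $P=\mathbb R^3_+$, $x=(p,q,c_1,c_2)\in\mathbb R^4$ and

$$\hat V=\begin{pmatrix}\frac12+p&q\\q&\frac12-p\end{pmatrix},\qquad b(x,u)=\langle c,u\rangle(1,1,1)+\big(0,(\hat Vu)_1,(\hat Vu)_2\big).$$

The weights $(1,0,0)$ and $(0,\frac12,\frac12)$ share the solution $(0,-\frac12,0,0)$. The weights $(0,1,0)$ and $(0,0,1)$ share the solution $(0,\frac12,-\frac12,-\frac12)$. Every other pair also has a common solution, yet $\Gamma=\emptyset$. By Theorem 3.1, this cannot happen under Assumption 2.1 with three or fewer variables.

**Proof of Theorem 3.3(a).** We may enlarge $H_1$ in Example 4.1 by coordinates on which $b$ does not depend. Taking $r=\min\{m,\kappa(d)\}$ settles the split problem. Taking $r=\min\{m,\kappa_0(d)\}$ settles the unsplit problem for $d\ge2$.

For $d=1$, choose $y\notin P\cup(-P)$. Such a vector exists because $Y\setminus\{0\}$ is connected and $P$ is closed and pointed. The bifunction $G_1(x,x')=(x'-x)y$ on $[-1,1]$ gives a $1$-solvable problem with no solution. □

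**Example 4.2.** Let $g_0,\dots,g_d$ be the barycentric coordinates of a $d$-simplex contained in a closed ball $C\subset\mathbb R^d$. Choose $R$ with $|g_j|\le R$ on $C$ for all $j$. With $Y=\mathbb R^{d+1}$ and $P=\mathbb R^{d+1}_+$, define

$$b(x,u)_i=-g_i(x)u_i+R\sum_{j\ne i}u_j,\qquad u\in\mathbb R^{d+1},\quad i=0,\dots,d.$$

Consider either of the following choices.

1. $Q=C\times[0,1]^{d+1}$ and $\phi_2=0$. Here only (ii) fails.
2. $Q$ is a closed ball containing $A(C)$ in its interior, and $\phi_2(x,u)=R\sum_j\max\{-u_j,0\}\,(1,\dots,1)$. Here only (iii) fails.

In both cases the SGVEP is $d$-solvable and has no solution. This proves Theorem 3.3(b).

**Proof.** For a weight $\ell=(\ell_0,\dots,\ell_d)$ with $\sum_j\ell_j=1$,

$$\ell(b(x,u))=\sum_j\beta_j(x)u_j,\qquad\beta_j(x)=R(1-\ell_j)-\ell_jg_j(x).$$

By (4.2), a point $x\in C$ lies in $\Theta(\ell)$ in the first case exactly when $\beta_j(x)\ge0$ for all $j$. In the second case the condition is $0\le\beta_j(x)\le R$ for all $j$. The upper bounds always hold, so both cases give the same sets $\Theta(\ell)$.

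The inequality $\beta_j(x)\ge0$ holds if $\ell_j\le\frac12$, and also if $g_j(x)\le0$. At most one $\ell_j$ exceeds $\frac12$. Hence every $\Theta(\ell)$ contains one of the sets $C\cap\{g_j\le0\}$. Any $d$ of these sets share a vertex of the simplex, so the problem is $d$-solvable.

For the $j$th coordinate weight, $\Theta(\ell)=C\cap\{g_j\le0\}$. Since $\sum_jg_j=1$, these $d+1$ sets have no common point. □

**Remark 4.1.** Theorem 3.1 needs mixed weights, and testing the given criteria alone is not enough. Take $b(x,u)=u\,(g_0(x),\dots,g_d(x))$ with $u\in\mathbb R$, and let $Q$ be a large ball. Assumption 2.1 holds, and the coordinate weights give the sets $C\cap\{g_j=0\}$. Any $d$ of them meet, but $\Gamma=\emptyset$.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994) 123–145.

[2] K.R. Kazmi, S.H. Rizvi, Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem, J. Egypt. Math. Soc. 21 (2013) 44–51.

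[3] K.R. Kazmi, S.H. Rizvi, Mohd. Farid, A viscosity Cesàro mean approximation method for split generalized vector equilibrium problem and fixed point problem, J. Egypt. Math. Soc. 23 (2015) 362–370.

[4] X.H. Gong, Strong vector equilibrium problems, J. Global Optim. 36 (2006) 339–349.

[5] S.Q. Shan, N.J. Huang, An iterative method for generalized mixed vector equilibrium problems and fixed point of nonexpansive mappings and variational inequalities, Taiwanese J. Math. 16 (2012) 1681–1705.

[6] A. Uderzo, Some enhanced existence results for strong vector equilibrium problems, Pure Appl. Funct. Anal. 8 (2023); arXiv:2205.05010.

[7] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.

[8] E. Helly, Über Mengen konvexer Körper mit gemeinschaftlichen Punkten, Jahresber. Deutsch. Math.-Verein. 32 (1923) 175–176.

[9] J. Li, Z. Pan, Reflexivity of finite dimensional subspaces of operators, J. Operator Theory 46 (2001) 381–389.

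[10] A.I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom. 13 (1995) 189–202.

[11] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339–358.

[12] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[13] J. Matoušek, Using the Borsuk–Ulam Theorem, Springer, Berlin, 2003.
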